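# Sharp Order Thresholds for Learnable Laplacian Positional Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

Learnable Laplacian positional encodings (LLPE; Ito et al., 2025) weight each Laplacian eigenvector by a Chebyshev series of order $M$ in its eigenvalue. Their recovery guarantee on stochastic block models asks only that $M$ be large enough. We determine how large. For $k$ equal communities, signal-to-noise ratio $\theta^2>1$, and average degree $d$ at least a fixed power of $\log n$, LLPE acquires the $k-1$ informative directions **one at a time**. Each costs $2+\log n/\log\theta^2$ coefficients, and each transition has bounded width, under both homophily and heterophily. On dense graphs, the smallest order that recovers the informative eigenspace is exactly $3(k-1)$. At high signal-to-noise ratio, the first transition takes node-wise classification from chance to vanishing error. Finally, recovering the eigenspace forces a coefficient norm of order at least $(nd)^{(k-2)/2}$, so the existing Rademacher bound for LLPE diverges at such encodings whenever $k\ge3$.

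## 1 INTRODUCTION

Laplacian positional encodings give a graph neural network a few eigenvectors as node features. The useful eigenvectors lie at the start of the spectrum in a homophilous block model and at the end in a heterophilous one. Ito et al. (2025) therefore proposed LLPE, which learns the weight of each eigenvector as a polynomial in its eigenvalue.

This design has a difficulty that already appears with three equal communities. The two informative eigenvectors of the population Laplacian share an eigenvalue, so every filter gives them the same weight. At any order and any width, LLPE sees only their sum. It can do better on a sampled graph only because sampling noise splits the eigenvalue. The recovery proof of Ito et al. (Proposition 4.1) isolates each eigenvalue with a narrow bump. It assumes such a splitting and gives no bound on the order.

We ask what order is needed, and what LLPE contains below that order. Our contributions are as follows.

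- **Size of the Splitting.** The informative eigenvalues of the normalized Laplacian have gaps of exact order $(nd)^{-1/2}$.
- **A Staircase in the Order.** For each $j$, we give a necessary and sufficient condition on $M$ for LLPE to capture $j$ informative directions.
- **A Classification Threshold.** Below the first step, no Lipschitz node-wise classifier on an encoding of bounded width beats chance. Above it, one column suffices at high signal-to-noise ratio.
- **The Cost in Norm.** Each direction after the first multiplies the required coefficient norm by $\sqrt{nd}$, up to $n^{o(1)}$ factors when $p/q$ is fixed.

## 2 BACKGROUND

We first fix the graph model and then describe the vectors that LLPE can represent. All limits are as $n\to\infty$. We write $X\lesssim Y$ if $X/Y$ is bounded in probability, and $X\asymp Y$ if also $Y\lesssim X$.

### 2.1 Stochastic Block Models

The model $G(n,k,p,q)$ has $k$ communities of size $n/k$. Distinct nodes are joined independently, with probability $p$ within a community and $q$ across communities. Fix $k\ge2$ and put $r=k-1$. Define

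$$d=\frac nk(p+rq),\qquad \mu=\frac{p-q}{p+rq},\qquad \sigma^2=\frac nk\big(p(1-p)+rq(1-q)\big),\qquad \theta=\frac{|\mu|d}{\sigma}.$$

When $p,q\to0$, $\theta^2$ is asymptotically the Kesten–Stigum ratio. **Throughout, we assume** that for some fixed $\kappa\in(0,1)$,

$$\kappa p\le q,\qquad \max(p,q)\le1-\kappa,\qquad \theta\ge1+\kappa,\qquad d\ge(\log n)^{150}.\tag{1}$$

The fully heterophilous case $p=0$ is allowed. We have not optimized the exponent 150.

Let $L=I-D^{-1/2}AD^{-1/2}$ have orthonormal eigenpairs $(\lambda_i,u_i)$. The *informative* eigenpairs are the first $r$ nontrivial ones if $p>q$, and the last $r$ if $p<q$. Their eigenvectors span a space $\mathcal E$. Let the columns of $V\in\mathbb R^{n\times r}$ be an orthonormal basis of the mean-zero vectors that are constant on communities.

### 2.2 Learnable Laplacian Encodings

Eigenvectors are defined only up to signs $s_i\in\{\pm1\}$, which we display. Every column of an order-$M$ LLPE is an element of

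$$\mathcal K_M=\Big\{\sum_i s_i\,h(\lambda_i)\,u_i:\ \deg h\le M\Big\}.$$

Thus all columns lie in the Krylov space of the single vector $\sum_i s_iu_i$.

Let $\phi_1\le\dots\le\phi_r$ be the principal angles between $\mathcal E$ and $\mathcal K_M$, with $\phi_j=\pi/2$ if $j>\dim\mathcal K_M$. We say LLPE *captures $j$ directions* if $\phi_j\to0$ in probability. Capturing $r$ directions means that some choice of weights approximates the informative eigenvectors, as in the proof of Ito et al.

Our results are expressed through the step length

$$M_\star=2+\frac{\log n}{\log\theta^2},\qquad\text{so that}\qquad \theta^{M_\star}=\theta^2\sqrt n.$$

We take $M=O(\log n)$. This range contains every transition, and the angles can only decrease with $M$.

## 3 ANALYSIS OF THE ORDER

In this section, we first measure the gaps that a filter must resolve. We then find the order needed to resolve them while suppressing the rest of the spectrum.

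### 3.1 Splitting of the Informative Eigenvalue

**Theorem 3.1.** *With probability tending to one, the informative eigenvalues of $L$ are simple. Any two of them differ by $\asymp(nd)^{-1/2}$.*

The proof is in Appendix A.2. The lower bound on the gaps makes recovery possible, and the upper bound makes it expensive.

### 3.2 Order Thresholds on Multiclass SBMs

**Theorem 3.2.** *For every choice of signs and every $1\le j\le r$,*

$$\cot\phi_j\ \lesssim\ \min\Big\{\theta^{M+2-jM_\star},\ \ \theta^{M+1-jM_\star}+(\theta\sqrt n)^{1-j}\Big\}.$$

*If $M\ge j$, then also $\cot\phi_j\gtrsim\theta^{M+1-jM_\star}$. In particular, LLPE captures $j$ directions **if and only if***

$$(M+1-jM_\star)\log\theta\to+\infty.$$

We prove this theorem and its two corollaries in Appendix B.2. The upper bound covers all weights, including weights fitted with every label known. For bounded $\theta$, the $j$th angle falls from nearly $\pi/2$ to nearly zero within a bounded number of orders around $jM_\star$. For polynomial degrees, the threshold is a single integer.

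**Corollary 3.3.** *Let $p/q\ne1$ be fixed and $d\asymp n^\alpha$ with $0<\alpha\le1$. The smallest order at which LLPE captures $j$ directions is*

$$\lfloor j(2+1/\alpha)\rfloor.$$

*For constant $p$ and $q$, the smallest order that recovers $\mathcal E$ is $3(k-1)$.*

The staircase is also visible in the labels. Let $\Pi_M$ be the orthogonal projection onto $\mathcal K_M$. Then $R_M^2=\|\Pi_MV\|_F^2/r$ is the fraction of the variance of the centered one-hot labels explained by least squares on LLPE.

**Corollary 3.4.** *If the signs are independent and uniform given the graph, then*

$$R_M^2=\frac{1-\theta^{-2}}{k-1}\sum_{j=1}^{k-1}\cos^2\phi_j+o_P(1).$$

*In particular, if $\theta$ is fixed and $M/M_\star\to t\notin\mathbb Z$, then in probability*

$$R_M^2\to(1-\theta^{-2})\,\frac{\min\{\lfloor t\rfloor,k-1\}}{k-1}.$$

Between two steps, raising the order therefore gives no asymptotic improvement in the fit.

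## 4 CLASSIFICATION AND GENERALIZATION

We next show that the first step is the threshold for nonlinear classification. We then compute the coefficient norm required by the later steps and describe a change that removes those steps.

### 4.1 Node-wise Classification

Let $P\in\mathbb R^{n\times b}$ be an encoding with rows $P_v$. Let $\psi$ map $\mathbb R^b$ to probability vectors on the $k$ classes. Its accuracy is $n^{-1}\sum_v\psi_{c(v)}(P_v)$, where $c(v)$ is the community of $v$.

**Theorem 4.1.**

*(a) Suppose $(M+2-M_\star)\log\theta\to-\infty$ and the signs are independent and uniform given the graph. Fix $b$ and $C$. The accuracy is $1/k+o_P(1)$, uniformly over all order-$M$ LLPEs with $\|P\|_F\le C\sqrt n$ and all $C$-Lipschitz $\psi$.*

*(b) Suppose $(M+1-M_\star)\log\theta\to+\infty$ and $\theta\to\infty$. For any signs, there are a single LLPE column of norm $\lesssim\sqrt n$ and a classifier with Lipschitz constant $\lesssim1$ whose accuracy is $1-o_P(1)$.*

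The proof is in Appendix B.3. Part (b) holds because the first captured direction takes $k$ separated values on the communities. At high signal-to-noise ratio, classification thus needs one step, while eigenspace recovery needs $k-1$.

### 4.2 The Required Coefficient Norm

Ito et al. (Theorem 4.4) consider filters $\sum_m\alpha_m\tilde T_m(\tilde\lambda)$ with $\|\alpha\|_2\le C$. Here $\tilde T_m$ is the monic Chebyshev polynomial, and we take the rescaled eigenvalue to be $\tilde\lambda=\lambda-1$. They bound the Rademacher complexity of this class by $\sqrt2\,C/\sqrt n$, independently of the order.

Let $C_j$ be the infimum of those $C$ for which $j$ such filters, of **any** order, give an encoding within operator norm $1/2$ of an orthonormal $j$-frame in $\mathcal E$.

**Theorem 4.2.** *For $1\le j\le r$, we have $C_j\gtrsim(nd)^{(j-1)/2}$. If $|\mu|\ge\kappa$, then also*

$$C_j\lesssim e^{O(M_\star)}(nd)^{(j-1)/2}=n^{o(1)}(nd)^{(j-1)/2}.$$

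The proof is in Appendix B.4. For two communities and fixed $p/q$, recovery is compatible with a Rademacher bound of $n^{-1/2+o(1)}$. For $k\ge3$, the bound is $\gtrsim\sqrt d$ for any class containing the recovering encoding. Shrinking the columns only moves this factor into the next layer.

### 4.3 Extension to Independent Signs

The later steps arise because all columns share the same signs.

**Proposition 4.3.** *Give each of $b$ columns its own independent uniform signs, with $b$ fixed. Suppose $(M+1-M_\star)\log\theta\to+\infty$. Then, with probability at least $1-2^{r-b}-o(1)$, one common filter gives columns whose span makes all $r$ principal angles with $\mathcal E$ equal to $o(1)$.*

This is the usual advantage of block Krylov methods, and it adds no trainable parameters. The proof is in Appendix B.3.

## 5 RELATED WORK

Eliasof et al. (2023) construct encodings by propagating random features. Xie and Wang (2026) apply learned filters, including LLPE's Chebyshev class, to blocks of random probes and bound the approximation error. We study the shared starting vector of LLPE itself and prove matching upper and lower bounds on its order.

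Close eigenvalues are known to delay the Lanczos method (van der Sluis and van der Vorst, 1987). Meyer et al. (2024) and Chen et al. (2025) prove upper bounds for single-vector and small-block Krylov methods that are logarithmic in the inverse gaps. Given Theorem 3.1, bounds of this type give the scale $O(k\log n)$ at fixed $\theta$. Our filters use the same classical product of an interpolating polynomial and a Chebyshev polynomial (Saad, 1980).

In a Gaussian spiked model with fixed $\theta$, Simchowitz et al. (2018) show that any adaptive algorithm needs at least $(j/9-o(1))\log n/\log\theta$ matrix–vector products to find $j$ directions. Theorem 3.2 concerns one method on a different model. In that setting it gives the exact constant $j/2$ and locates the transition to within a bounded number of orders.

Fluctuations of repeated outliers were studied for deformed Wigner matrices by Benaych-Georges et al. (2011) and Knowles and Yin (2014), and for block model adjacency matrices by Tang (2018). We use the finite-dimensional reduction from this literature, where the overlap $1-\theta^{-2}$ is also standard. We additionally handle degree normalization in sparse graphs at bounded $\theta$. Our leave-one-out argument follows Abbe et al. (2020). The idea of bounding fluctuations from below through a perturbation that is small in total variation is taken from Chatterjee (2019).

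## 6 CONCLUSION

On symmetric block models, LLPE separates the informative directions by resolving gaps created by sampling noise. Each direction costs $M_\star$ coefficients, and each one after the first costs a factor of about $\sqrt{nd}$ in coefficient norm. Our results are asymptotic and require fixed $k$ and assumption (1). They do not reach the logarithmic degrees allowed by Ito et al. or the constant degrees in their experiments. They describe what the encoding can represent and make no claim about training dynamics.

## References

- Abbe, Fan, Wang, Zhong (2020). Entrywise eigenvector analysis of random matrices with low expected rank. *Ann. Statist.*
- Benaych-Georges, Guionnet, Maïda (2011). Fluctuations of the extreme eigenvalues of finite rank deformations of random matrices. *Electron. J. Probab.*
- Boucheron, Lugosi, Massart (2013). *Concentration Inequalities.* Oxford.
- Chatterjee (2019). A general method for lower bounds on fluctuations of random variables. *Ann. Probab.*
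- Chen, Epperly, Meyer, Musco, Rao (2025). Does block size matter in randomized block Krylov low-rank approximation? arXiv:2508.06486.
- Eliasof et al. (2023). Graph positional encoding via random feature propagation. *ICML.*
- Ito, Zhu, Chen, Koutra, Wiens (2025). Learning Laplacian positional encodings for heterophilous graphs. *AISTATS.* arXiv:2504.20430.
- Knowles, Yin (2014). The outliers of a deformed Wigner matrix. *Ann. Probab.*
- Latała, van Handel, Youssef (2018). The dimension-free structure of nonhomogeneous random matrices. *Invent. Math.*
- Meyer, Musco, Musco (2024). On the unreasonable effectiveness of single vector Krylov methods for low-rank approximation. *SODA.*
- Saad (1980). On the rates of convergence of the Lanczos and the block-Lanczos methods. *SIAM J. Numer. Anal.*
- Simchowitz, El Alaoui, Recht (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC.*
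- Tang (2018). The eigenvalues of stochastic blockmodel graphs. arXiv:1803.11551.
- van der Sluis, van der Vorst (1987). The convergence behavior of Ritz values in the presence of close eigenvalues. *Linear Algebra Appl.*
- Xie, Wang (2026). Eigenbasis-independent learnable spectral positional encodings for directed graphs via Hermitian block Krylov subspaces. arXiv:2607.07032.

# Supplementary Material

## A PROOFS FOR THE LAPLACIAN SPECTRUM

### A.1 Background, Definitions, and Lemmas on Random Matrices

Constants $c,C>0$ do not depend on $n$. We use three published inequalities.

**(I)** (Latała et al., 2018, Section 4.) Let $Y$ be a symmetric $n\times n$ matrix with independent centered entries bounded by $b$, and with row sums of variances at most 1. For $0<\epsilon\le1$ and $t\ge0$,

$$\mathbb P\big(\|Y\|\ge2(1+\epsilon)+t\big)\le n\,e^{-\epsilon t^2/(Cb^2)}.$$

**(II)** (Efron–Stein.) If $F$ is a function of independent Bernoulli($p_e$) variables, and $\nabla_eF$ is its change when variable $e$ is flipped, then $\operatorname{Var}F\le\sum_ep_e(1-p_e)\,\mathbb E|\nabla_eF|^2$.

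**(III)** (Boucheron et al., 2013, Theorem 5.3.) If a real function $F$ of independent uniform signs satisfies $\sum_i|\nabla_iF|^2\le v$ everywhere, then $\mathbb P(|F-\mathbb EF|>t)\le2e^{-t^2/v}$.

**Rescaling.** Put $\tau=\theta/\mu$ and $\varepsilon=d^{-1/18}$. By (1),

$$|\tau|\asymp\sqrt d,\qquad q\asymp d/n,\qquad -1/r\le\mu\le1-\kappa,\qquad \theta\le|\tau|,\qquad \varepsilon\le(\log n)^{-8}.$$

Let $e=\mathbf 1/\sqrt n$ and $Q=[e,V]$. The matrix $X=A-d\,ee^\top-\mu d\,VV^\top$ has independent centered entries above the diagonal and constant diagonal $-p$. Set

$$W=\frac\tau dX,\qquad \Delta=\frac1d\operatorname{diag}(X\mathbf 1),\qquad S=(I+\Delta)^{-1/2},\qquad \Theta=\operatorname{diag}(\tau,\theta I_r).$$

Since $D=d(I+\Delta)$,

$$H:=\tau(I-L)=S(W+Q\Theta Q^\top)S.$$

The entries of $W$ are $O(d^{-1/2})$. Their variances are $O(1/n)$, and each row sum of variances lies in $[1-C/n,1]$. By (I) and Bernstein's inequality, the event

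$$\Omega=\{\|W\|\le2+\varepsilon,\ \|\Delta\|\le d^{-1/4}\}$$

has probability $1-O(n^{-10})$.

Let $\rho$ be the semicircle law on $[-2,2]$ and $g(z)=\int(z-t)^{-1}\rho(dt)$. Then $g+1/g=z$ and $|g|\le1$. For a probability measure $\nu$, define $\mathsf d(\nu)=\sup_f|\int f\,d(\nu-\rho)|$, where $f$ ranges over 1-Lipschitz functions supported in $[-3,3]$.

**Lemma A.1.** *The spectral measure $\nu_a^W$ of $W$ at any deterministic unit vector $a$ satisfies $\mathbb E\,\mathsf d(\nu_a^W)\le C\varepsilon$. The spectral measures $\nu_v$ of $H$ at the nodes satisfy $n^{-1}\sum_v\mathsf d(\nu_v)\lesssim\varepsilon$.*

*Proof.* Let $\operatorname{Im}z=\eta=d^{-1/16}$, $G=(z-W)^{-1}$ and $\xi=Ga$. By the second-order resolvent identity, flipping the edge $vw$ changes $a^\top Ga$ by at most

$$Cd^{-1/2}|\xi_v\xi_w|+C(d\eta)^{-1}(|\xi_v|^2+|\xi_w|^2).$$

Since $\|\xi\|\le1/\eta$, (II) gives

$$\operatorname{Var}(a^\top Ga)\le C/(d\eta^6).\tag{2}$$

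Let $G^{(v)}$ be the resolvent with node $v$ deleted, padded with zeros, and let $W_v$ be column $v$ of $W$. Schur's formulas read

$$G_{vv}=\big(z-W_{vv}-W_v^\top G^{(v)}W_v\big)^{-1},\qquad \xi_v=G_{vv}\big(a_v+W_v^\top G^{(v)}a\big).$$

Given $G^{(v)}$, the quadratic form has mean $\sum_w\operatorname{Var}(W_{vw})G^{(v)}_{ww}$ and variance at most $C/(d\eta^2)$. The matrix $G-G^{(v)}$ has rank one and norm at most $2/\eta$. By symmetry, $m=\mathbb EG_{ww}$ does not depend on $w$. Applying (2) to coordinate vectors therefore gives

$$W_{vv}+W_v^\top G^{(v)}W_v=m+O_{L^2}(d^{-1/2}\eta^{-3}).$$

Hence $G_{vv}=m'+O_{L^2}(d^{-1/2}\eta^{-5})$, where $m'=1/(z-m)$. In particular, $\zeta=m-m'$ is $O(d^{-1/2}\eta^{-5})=o(\eta)$.

Now $m'+1/m'=z-\zeta$ and $\operatorname{Im}m'<0$, so $m'=g(z-\zeta)$. Since $|g'(z)|\le1/\operatorname{Im}z$, we get $G_{vv}=g(z)+O_{L^2}(d^{-1/2}\eta^{-6})$.

The variable $W_v^\top G^{(v)}a$ is centered and has $L^2$ norm at most $C/(\eta\sqrt n)$. The second Schur formula thus gives $\mathbb E\,a^\top Ga=g(z)+O(d^{-1/2}\eta^{-7})$. Together with (2), this yields $\mathbb E|a^\top Ga-g(z)|\le C\eta$.

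Convolving a test function with the Poisson kernel shows that any $\nu$, with Stieltjes transform $g_\nu$, satisfies

$$\mathsf d(\nu)\le C\eta\log(1/\eta)+C\int_{-3}^3|g_\nu-g|(t+i\eta)\,dt.$$

This proves the first claim. On $\Omega$, we have $\|SWS-W\|\le Cd^{-1/4}$, and $H-SWS$ has rank $k$. Therefore

$$\frac1n\sum_v\big|(z-H)^{-1}_{vv}-G_{vv}\big|\le Cd^{-1/4}\eta^{-2}+\frac{2k}{n\eta}\le C\eta,$$

and the second claim follows in the same way. ∎

### A.2 Splitting of the Informative Eigenvalue

Let $x_\theta=\theta+1/\theta$. Then $g(x_\theta)=1/\theta$ and

$$\omega:=-\theta^2g'(x_\theta)=(1-\theta^{-2})^{-1}\asymp1.$$

Choose $c$ small enough that $J=[(1-c)x_\theta,(1+c)x_\theta]$ lies in $[2+c,\infty)$. On $J$, we have $-g'\asymp\theta^{-2}$ and $|g''|\le C\theta^{-3}$. On $\Omega$, for $x\in J$, define

$$R(x)=(x(I+\Delta)-W)^{-1},\qquad \mathcal G(x)=Q^\top R(x)Q.$$

Here $\|R(x)\|\le C/\theta$. Removing $\Delta$ changes $\theta R$ and $\theta^2R'$ by $O(d^{-1/4})$. The functions $t\mapsto\theta/(x-t)$ and $t\mapsto\theta^2/(x-t)^2$ are uniformly bounded and Lipschitz near $[-2,2]$. Lemma A.1 and polarization therefore give

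$$\mathbb E\Big[\sup_{x\in J}\big(\theta\|\mathcal G(x)-g(x)I\|+\theta^2\|\mathcal G'(x)-g'(x)I\|\big)\,\Big|\,\Omega\Big]\le C\varepsilon.\tag{3}$$

The model and $\Omega$ are invariant under permutations of the communities. Hence $\mathbb E[V^\top R(x)e\mid\Omega]=0$, and $\mathbb E[V^\top R(x)V\mid\Omega]$ is a multiple of $I$. By (3) and continuity, this multiple equals $1/\theta$ at some deterministic $x_0=x_\theta(1+O(\varepsilon))$. Write $R=R(x_0)$ and

$$\Gamma=\theta^2\sqrt n\,\big(V^\top RV-\theta^{-1}I\big),$$

with $R$ and $\Gamma$ set to zero off $\Omega$. The eigenvalues of $\Gamma$ will determine the splitting.

**Lemma A.2.** *Let $\Lambda=C(1+\sqrt{\log n}/\theta)$ with $C$ large. With probability $1-O(n^{-10})$, every column $a$ of $Q$ satisfies $\|\theta Ra\|_\infty\le\Lambda/\sqrt n$.*

*Proof.* Let $\xi=\theta Ra$. Define $\xi^{[v]}$ by the same resolvent formula after setting row and column $v$ of $X$ to zero, taking $\xi^{[v]}=0$ if the inverse does not exist. It is independent of that row. On $\Omega$, $\|\xi^{[v]}\|\le C$ and $\xi_v^{[v]}=\theta a_v/x_0=O(n^{-1/2})$. The resolvent identity and $\|X\|\le C\sqrt d$ give

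$$\|\xi-\xi^{[v]}\|\le C\Big(n^{-1/2}+\theta^{-1}\Big|\sum_{w\ne v}W_{vw}\xi_w^{[v]}\Big|+d^{-1/2}\|\xi^{[v]}\|_\infty\Big).$$

By Bernstein's inequality, with the stated probability, the sum is at most $C\sqrt{\log n/n}+Cd^{-1/2}\log n\,\|\xi^{[v]}\|_\infty$ in absolute value for all $v$. Since $\|\xi^{[v]}\|_\infty\le\|\xi\|_\infty+\|\xi-\xi^{[v]}\|$, we obtain

$$|\xi_v|\le|\xi_v^{[v]}|+\|\xi-\xi^{[v]}\|\le\frac{\Lambda}{2\sqrt n}+o(1)\|\xi\|_\infty.$$

Take the maximum over $v$. ∎

**Lemma A.3.** *We have $\|\Gamma\|\lesssim1$ and $\theta^2\sqrt n\,\|V^\top Re\|\lesssim1$.*

*Proof.* For columns $a,a'$ of $Q$, put $F=\theta^2a^\top Ra'$, $\xi=\theta Ra$ and $\xi'=\theta Ra'$. Adding edges with adjacency matrix $A^+$ subtracts

$$Y=\frac\tau dA^+-\frac{x_0}d\operatorname{diag}(A^+\mathbf 1)$$

from $R^{-1}$. If both graphs lie in $\Omega$, the new inverse satisfies

$$\tilde R-R=RYR+RY\tilde RYR.\tag{4}$$

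Deleting edges reverses the sign of $Y$. Since $\theta\Lambda^2\le C\sqrt d$, on the event of Lemma A.2 a single flip gives

$$|\nabla_{vw}F|\le Cd^{-1/2}\big(|\xi_v\xi'_w|+|\xi_w\xi'_v|+1/n\big).$$

These terms contribute at most $C/n$ to (II). The exceptional events contribute $O(n^2\theta^2n^{-10})$. Indeed, $|F|\le C\theta$, and $p_e(1-p_e)$ times the probability that the flipped graph lies outside $\Omega$ is at most $\mathbb P(\Omega^c)$. Thus $\operatorname{Var}F\le C/n$. The claims follow from the means computed above. ∎

**Lemma A.4.** *Let $k\ge3$, and let $\Gamma^\circ$ be the traceless part of $\Gamma$. Every subsequential limit law of $\Gamma^\circ$ is absolutely continuous on the space of traceless symmetric matrices. Consequently, $\chi(\Gamma^\circ)\gtrsim1$ for any fixed function $\chi$ that is positive and continuous almost everywhere.*

*Proof.* Take $V=\sqrt{k/n}\,ZV_0$, where $Z$ is the $n\times k$ membership matrix and $V_0$ is a fixed orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^k$. Pass to a subsequence along which $\Gamma^\circ$ converges in law to $\Gamma_\infty$, and $\mu$ converges with constant sign.

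*Step 1: a small change in law.* Fix a symmetric $k\times k$ matrix $B$ with zero diagonal and entries in $[0,1]$. Put

$$\pi_n=\frac{kd}{|\tau|n^{3/2}}\asymp\frac{\sqrt d}{n^{3/2}}.$$

Add each absent edge between communities $c\ne c'$ independently with probability $\pi_nB_{cc'}/(1-q)$. The new graph has independent edges, with cross-community probabilities $q+\pi_nB_{cc'}$. Its Kullback–Leibler divergence from the original model is at most $Cn^2\pi_n^2\|B\|^2/q\le C\|B\|^2$. Hence it lies in $\Omega$ with probability tending to one. By Pinsker's inequality, the two laws are within $C\|B\|$ in total variation.

*Step 2: the resulting shift.* Let $\tilde\Gamma$ be the same statistic evaluated on the new graph, and put $\Xi=\theta RV$. By (4),

$$\tilde\Gamma-\Gamma=\sqrt n\,\Xi^\top Y\Xi+O\big(\sqrt n\,\|Y\Xi\|_F^2\big).$$

Condition on a graph in $\Omega$ that satisfies Lemma A.2. Each added degree has second moment at most $C\sqrt{d/n}$. Row $v$ of $Y\Xi$ is at most $C\Lambda/\sqrt{nd}$ times the added degree of $v$. So $\sqrt n\,\mathbb E\|Y\Xi\|_F^2\le C\Lambda^2/\sqrt d\to0$.

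Each entry of the first term is a sum of independent variables with total variance at most $C\Lambda^4/\sqrt{nd}\to0$. We may therefore replace $A^+$ by its conditional mean,

$$\pi_nZBZ^\top-\frac{\pi_n}{1-q}(ZBZ^\top)\circ X,$$

where $\circ$ is the entrywise product. The second matrix is a combination of at most $k^2$ blocks of $X$. It has norm $O(\pi_n\sqrt d)$, and its vector of row sums has $\ell^1$ norm $O(\pi_nn\sqrt d)$. Its contribution is thus $O(\Lambda^2\pi_n\sqrt n)=o(1)$.

The first matrix contributes

$$\operatorname{sgn}(\mu)\ \Xi^\top\Big[\frac knZBZ^\top-\frac{x_0}\tau\operatorname{diag}(ZB\mathbf 1)\Big]\Xi.$$

By (3), $\sqrt{k/n}\,Z^\top\Xi=V_0+o_P(1)$. Also $\Xi=V+O(1/\theta+\varepsilon)$ and $x_0/\tau=\mu(1+O(1/\theta+\varepsilon))$. Since $|\mu|/\theta\to0$, we conclude that

$$\tilde\Gamma=\Gamma+\operatorname{sgn}(\mu)\,V_0^\top\big(B-\mu\operatorname{diag}(B\mathbf 1)\big)V_0+o_P(1).$$

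Let $\mathcal LB$ be the traceless part of the limiting shift.

*Step 3: the linear map $\mathcal L$ is onto.* Suppose $\mathcal LB=0$, and let $\mu$ now denote its limit. Then

$$B-\mu\operatorname{diag}(B\mathbf 1)=\alpha I+\beta\mathbf 1^\top+\mathbf 1\beta^\top$$

for a scalar $\alpha$ and a vector $\beta$. The off-diagonal entries give $B_{cc'}=\beta_c+\beta_{c'}$. The diagonal entries then show that $(2+(k-2)\mu)\beta_c$ does not depend on $c$. As $\mu\ge-1/(k-1)$, the vector $\beta$ is constant. The kernel therefore has dimension at most one. The image has dimension at least $\binom k2-1$, which is the dimension of the target.

*Step 4: averaging.* Total variation is lower semicontinuous under weak convergence. So for every Lebesgue-null Borel set $N$,

$$\mathbb P(\Gamma_\infty\in N)\le\mathbb P(\Gamma_\infty+\mathcal LB\in N)+C\|B\|.$$

Average over $B$ with independent uniform entries in $[0,t]$ above the diagonal. The first term vanishes by Step 3, and we let $t\to0$. The final claim follows from Lemma A.3 and the continuous mapping theorem. ∎

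The next proposition implies Theorem 3.1, because $H=\tau(I-L)$ and $|\tau|\asymp\sqrt d$.

**Proposition A.5.** *With probability tending to one, the spectrum of $H$ consists of:*

1. *the trivial eigenvalue $\tau$, with eigenvector $e+o(1)$;*
2. *$r$ informative eigenvalues $y_l=x_\theta(1+O(\varepsilon))$, with $|y_l-y_{l'}|\asymp n^{-1/2}$ for $l\ne l'$;*
3. *$n-k$ bulk eigenvalues $x_i$ in $[-2-2\varepsilon,2+2\varepsilon]$.*

*Let $o_1,\dots,o_r$ be orthonormal eigenvectors of $\Gamma$, in the same order as the $y_l$. The informative unit eigenvectors $u_l^\star$ satisfy*

$$V^\top u_l^\star=\pm\sqrt{1-\theta^{-2}}\;o_l+o_P(1).\tag{5}$$

*Proof.* A point $x\in J$ is an eigenvalue of $H$ exactly when $(\mathcal G(x)-\Theta^{-1})a=0$ for some nonzero $a\in\mathbb R^k$. A corresponding eigenvector is $u=\theta S^{-1}R(x)Qa$.

Put $x=x_0+t/\sqrt n$. By (3) and Lemma A.3, uniformly for bounded $t$,

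$$\theta^2\sqrt n\,\big(\mathcal G(x)-\Theta^{-1}\big)=\begin{pmatrix}\theta\sqrt n\,(1-\mu+o_P(1))&O_P(1)\\O_P(1)&\Gamma-\omega tI+o_P(1)\end{pmatrix}.$$

The first diagonal entry diverges, so its Schur complement is $\Gamma-\omega tI+o_P(1)$. By Lemmas A.3 and A.4, the eigenvalues $\gamma_l$ of $\Gamma$ are tight and have gaps $\asymp1$. By the intermediate value theorem, the $l$th eigenvalue of the Schur complement vanishes at some $t_l=\gamma_l/\omega+o_P(1)$. This gives the eigenvalues $y_l=x_0+t_l/\sqrt n$.

The corresponding null vector is $a=(0,\pm o_l)+o_P(1)$. By (3), $V^\top u=\pm o_l+o_P(1)$ and $\|u\|^2=-\theta^2a^\top\mathcal G'(y_l)a=\omega+o_P(1)$. This proves (5).

The vector $S^{-1}e$ has eigenvalue $\tau$, and

$$y_l/\tau=\mu+o(1)\le1-\kappa/2.\tag{6}$$

We have found $k$ distinct eigenvalues whose absolute values exceed $\|SWS\|$, and $\|SWS\|\le2+2\varepsilon$. A rank-$k$ perturbation of $SWS$ has no others. ∎

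## B PROOFS FOR LEARNABLE LAPLACIAN ENCODINGS

### B.1 Background, Definitions, and Lemmas on Chebyshev Polynomials

We now write filters as polynomials in $x=\tau(1-\lambda)$ and work on the event of Proposition A.5. The Chebyshev polynomials of the second kind,

$$U_m(z+1/z)=\sum_{l=0}^mz^{m-2l}=\frac{z^{-m}-z^{m+2}}{1-z^2},$$

are orthonormal in $L^2(\rho)$. We denote the norm of this space by $\|\cdot\|_\rho$.

**Lemma B.1.** *Uniformly over $\deg h\le M$, bulk indices $i$, and nodes $v$,*

$$h(x_i)^2\le C(\log n)^3\|h\|_\rho^2,\qquad \Big|\sum_{\rm bulk}h(x_i)^2u_i(v)^2-\|h\|_\rho^2\Big|\le C(\log n)^5\,\mathsf d(\nu_v)\,\|h\|_\rho^2.$$

*In particular, $\sum_{\rm bulk}h(x_i)^2=(1+o_P(1))\,n\|h\|_\rho^2$ uniformly in $h$.*

*Proof.* On the bulk interval, $|z|^{\pm1}\le1+C\sqrt\varepsilon$, so $|U_m|\le2(m+1)$ for $m\le M$. Cauchy–Schwarz gives the first bound on that whole interval. By Markov's inequality for polynomial derivatives, $h^2$ is Lipschitz there with constant $C(\log n)^5\|h\|_\rho^2$. Extend it, with a comparable Lipschitz constant, to a function supported in a fixed small neighborhood of $[-2,2]$ that excludes the outliers. The definition of $\mathsf d$ gives the second bound. For the last claim, sum over $v$ and use Lemma A.1. ∎

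Put $z_l=g(y_l)$ and $z_0=g(\tau)$. Since $M\varepsilon\to0$, Proposition A.5 gives, for $0\le m\le M$ and distinct $l,l'\ge1$,

$$z_l^m=(1+o(1))\theta^{-m},\qquad |z_l-z_{l'}|\asymp\theta^{-M_\star},\qquad |z_0|^M\le2\theta^{-M},\qquad |z_0-z_l|\asymp\theta^{-1}.\tag{7}$$

The last two estimates use $\theta z_0=\mu(1+O(1/d))$.

### B.2 Order Thresholds

*Proof of Theorem 3.2.* For a column with filter $h$, the squared norms of its components in $\mathcal E$ and $\mathcal E^\perp$ are

$$\operatorname{sig}(h)=\sum_lh(y_l)^2,\qquad \operatorname{rest}(h)=h(\tau)^2+(1+o_P(1))\,n\|h\|_\rho^2.$$

Neither depends on the signs. The number $\cot^2\phi_j$ is the $j$th largest generalized eigenvalue of this pair of forms, so we can use the Courant–Fischer principle.

*Lower bound.* Consider the $j$-dimensional space of filters

$$h(x)=(1-x/\tau)\,\ell(x)\,U_{M-j}(x),\qquad \deg\ell\le j-1.$$

They vanish at $\tau$. Let $\ell_*=\max_{l\le j}|\ell(y_l)|$. Lagrange interpolation at $y_1,\dots,y_j$ gives

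$$\|h\|_\rho\le2\sup_{[-2,2]}|\ell|\lesssim(\theta\sqrt n)^{j-1}\ell_*.$$

By (6) and (7), $\operatorname{sig}(h)^{1/2}\gtrsim\theta^{M-j}\ell_*$. Therefore

$$\cot\phi_j\gtrsim\frac{\theta^{M-j}}{\sqrt n\,(\theta\sqrt n)^{j-1}}=\theta^{M+1-jM_\star}.$$

*Upper bound.* It suffices to bound $\operatorname{sig}(h)$ when $\operatorname{rest}(h)=1$ and $h(y_1)=\dots=h(y_{j-1})=0$. In this case, $|h(\tau)|\le1$ and $\|h\|_\rho\lesssim n^{-1/2}=\theta^{2-M_\star}$. Write $h=\sum_mc_mU_m$ and define

$$F(z)=z^M(1-z^2)\,h(z+1/z)=\sum_{m=0}^Mc_m\big(z^{M-m}-z^{M+m+2}\big).$$

The exponents are distinct, so Cauchy–Schwarz gives $|F|\le C\|h\|_\rho$ on the disc $|z|\le(1+\kappa/4)^{-1}$. The points $z_0,\dots,z_r$ lie in the smaller disc $|z|\le(1+\kappa/2)^{-1}$.

Factor $F(z)=F_1(z)\prod_{1\le l<j}(z-z_l)$. The maximum principle and Cauchy's estimate give $|F_1|,|F_1'|\le C\|h\|_\rho$ on the smaller disc. By (7), for $l\ge j$,

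$$|h(y_l)|\lesssim\theta^{M-(j-1)M_\star}\,|F_1(z_l)|.\tag{8}$$

Substituting $|F_1(z_l)|\lesssim\theta^{2-M_\star}$ proves the first upper bound. For the second, compare with the value at $z_0$:

$$|F_1(z_l)|\le|F_1(z_0)|+C\theta^{-1}\|h\|_\rho\lesssim\theta^{j-1-M}+\theta^{1-M_\star}.$$

Substituting this in (8) gives $(\theta\sqrt n)^{1-j}+\theta^{M+1-jM_\star}$.

If $\theta^{M+1-jM_\star}\to\infty$, then $M\ge j$ eventually, and the lower bound gives $\phi_j\to0$. Otherwise, the second upper bound makes $\cot\phi_j$ tight along a subsequence. ∎

*Proof of Corollary 3.3.* Here $\theta\asymp n^{\alpha/2}$. For fixed $M$, we have $\theta^{M+1-jM_\star}\asymp n^{(\alpha/2)(M+1-j(2+1/\alpha))}$. This diverges exactly when $M+1>j(2+1/\alpha)$. ∎

*Proof of Corollary 3.4.* A unit vector $f\in\mathcal K_M$ has $\|h\|_\rho^2\lesssim1/n$. By Cauchy–Schwarz, its bulk component satisfies

$$\|V^\top f_{\rm bulk}\|^2\lesssim\frac1n\sum_{m\le M}\Big\|\sum_{\rm bulk}s_iU_m(x_i)V^\top u_i\Big\|^2.$$

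The right side does not depend on $f$, and its mean over the signs is $O((\log n)^3/n)$. The trivial component of $f$ contributes $o(1)$ to $V^\top f$. By (5), the singular values of $V^\top\Pi_M$ are therefore $\sqrt{1-\theta^{-2}}\cos\phi_j+o_P(1)$. The limit follows from Theorem 3.2. ∎

### B.3 Classification and Independent Signs

*Proof of Theorem 4.1(a).* Fix $C'$ and consider all $f\in\mathcal K_M$ with $\|f\|\le C'\sqrt n$. With probability tending to one, their filters satisfy $\|h\|_\rho\le2C'$. Theorem 3.2 gives $\cos\phi_1\to0$. So, uniformly, $f$ is the sum of a constant vector, $f_{\rm bulk}$, and an error of norm $o_P(\sqrt n)$.

For a community $c$, define

$$\Phi_c(h)=\frac kn\sum_{c(v)=c}\exp\big(\mathrm if_{\rm bulk}(v)\big).$$

We show that $\Phi_c(h)=e^{-\|h\|_\rho^2/2}+o_P(1)$ uniformly over $\|h\|_\rho\le2C'$.

By Lemma A.1, all but $o_P(n)$ nodes satisfy $\mathsf d(\nu_v)\le(\log n)^{-7}$. Testing against a tent function of height $\mathsf d(\nu_v)^{1/2}$ centered at $x_i$ gives $u_i(v)^2\le C\,\mathsf d(\nu_v)^{1/2}$ for each bulk index. At these nodes, Lemma B.1 gives

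$$\max_{\rm bulk}|h(x_i)u_i(v)|=o(1),\qquad \sum_{\rm bulk}h(x_i)^2u_i(v)^2=\|h\|_\rho^2+o(1).$$

The mean of $\exp(\mathrm if_{\rm bulk}(v))$ over the signs is thus

$$\prod_{\rm bulk}\cos\big(h(x_i)u_i(v)\big)=e^{-\|h\|_\rho^2/2}+o(1).$$

Next let $w_v=\mathbf 1_{c(v)=c}\exp(\mathrm if_{\rm bulk}(v))$, so that $\|w\|^2\le n$. By Taylor's formula, flipping $s_i$ changes $\Phi_c(h)$ by at most

$$\frac Cn\big(|h(x_i)|\,|u_i^\top w|+h(x_i)^2\big).$$

The squares of these changes sum to at most $C(\log n)^6/n$. Also, $\Phi_c$ is $C$-Lipschitz in $\|\cdot\|_\rho$. For fixed $\delta>0$, the ball of filters has a $\delta$-net of size $(C/\delta)^{M+1}=n^{O(1)}$. Applying (III) to real and imaginary parts on this net proves the uniform estimate.

Apply the estimate to $f=Pt$ for $t$ in compact subsets of $\mathbb R^b$. The empirical laws of the rows of $P$ in the $k$ communities have bounded second moments, and their characteristic functions differ by $o_P(1)$ on compact sets. By tightness and Lévy's continuity theorem, their bounded-Lipschitz distances are $o_P(1)$, uniformly in $P$. Replace all $k$ laws by the first one in the formula for the accuracy. Since $\sum_c\psi_c=1$, the result is $1/k$. ∎

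*Proof of Theorem 4.1(b).* Take $h$ proportional to $(1-x/\tau)U_{M-1}(x)$ with $h(y_1)=1$. By (6) and (7), $h(y_l)=1+o_P(1)$ for all $l$, and $\operatorname{rest}(h)\lesssim n\theta^{2-2M}\to0$. The resulting column is

$$f=\sum_ls_lu_l^\star+o_P(1).\tag{9}$$

Since $\theta\to\infty$, (5) gives $f=V\sum_l\pm o_l+o_P(1)$. Up to a vanishing mean square error, $\sqrt n f$ therefore takes the value $\sqrt k\,(V_0\sum_l\pm o_l)_c$ on community $c$.

For $k=2$, these values are $\pm1$. For $k\ge3$, let $\chi(\Gamma^\circ)$ be their smallest separation, minimized over all sign choices. The function $\chi$ is continuous at matrices with simple spectrum. It is positive almost everywhere, because Lebesgue measure is invariant under orthogonal conjugation and a uniformly rotated nonzero vector almost surely avoids any fixed hyperplane. Lemma A.4 gives $\chi(\Gamma^\circ)\gtrsim1$.

Let $\psi$ assign probability one to class $c$ at the $c$th value. Interpolate linearly between consecutive values and extend by constants. This classifier has the required Lipschitz constant and accuracy. ∎

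*Proof of Proposition 4.3.* Equation (9) does not require $\theta\to\infty$, and it holds for each column with its own signs. It suffices that the resulting $r\times b$ sign matrix have rank $r$, since there are only finitely many such matrices. An $i$-dimensional subspace of $\mathbb R^b$ contains at most $2^i$ sign vectors. Exposing the rows one at a time bounds the failure probability by $\sum_{i=0}^{r-1}2^{i-b}<2^{r-b}$. ∎

### B.4 Coefficient Norms

*Proof of Theorem 4.2.* For the lower bound, regard the filters $h_1,\dots,h_j$ as functions of $\tilde\lambda\in[-1,1]$, with coefficient norms at most $C'$. Markov's inequality gives $\|\tilde T_m^{(j-1)}\|_\infty\le2^{1-m}m^{2j-2}$ for $m\ge1$. These numbers are square-summable. Hence every filter has $(j-1)$st derivative $O(C')$, whatever its order.

Consider the $r\times j$ matrix of filter values at the informative eigenvalues. If the encoding is within $1/2$ of an orthonormal frame in $\mathcal E$, this matrix has $j$th singular value at least $1/2$. Expand each filter about one informative eigenvalue. By Taylor's theorem and Theorem 3.1, the matrix is within $O_P(C'(nd)^{-(j-1)/2})$ of a matrix of rank at most $j-1$. Thus $C'\gtrsim(nd)^{(j-1)/2}$.

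For the upper bound, $|\mu|\ge\kappa$ gives $\theta\asymp\sqrt d$ and $M_\star=o(\log n)$. Put $m=\lceil2jM_\star\rceil$ and consider the filters

$$h(x)=(1-x/\tau)\,\ell(x)\,(x/\theta)^m,\qquad \deg\ell\le j-1.$$

Choose a basis of this space that is orthonormal for $\operatorname{sig}$. The components of the corresponding columns in $\mathcal E$ form an orthonormal frame. Each basis element has $\max_l|\ell(y_l)|\lesssim1$, so Lagrange interpolation gives

$$\operatorname{rest}(h)^{1/2}\lesssim\sqrt n\,(\theta\sqrt n)^{j-1}(3/\theta)^m\le(9/\theta)^{jM_\star}\to0.$$

The range $|\tilde\lambda|\le1$ corresponds to $|x|\le|\tau|$. On this range, interpolation also gives $|h|\lesssim\kappa^{-m}(nd)^{(j-1)/2}$. By Parseval's identity, the coefficient norm of a polynomial of degree $m+j$ in the monic Chebyshev basis is at most $C2^{m+j}$ times its supremum on $[-1,1]$. This proves the upper bound. ∎
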